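# Sampling Exponential Families from Truncated Samples without Learning Them

Claude

*Autonomous unpublished manuscript*

## Abstract

When data are truncated, only the points inside a set $S$ are recorded. Lee, Wibisono, and Zampetakis [15] showed that a log-concave exponential family with $k$ parameters can be learned from such data, and observed that one can then sample the untruncated law. This route costs about $k/\epsilon^2$ observations before it yields one $\epsilon$-accurate sample.

We show that the learning step can be skipped. Consider a smooth log-concave family on $\mathbb R^m$ whose sufficient statistics are monomials of bounded degree, with each coordinate appearing in at most $\Delta$ of them. Given a membership oracle for an arbitrary set of mass at least $\alpha$, we turn $\mathrm{poly}(\Delta,1/\alpha,\log(m/\epsilon))$ truncated samples into one untruncated sample, up to total variation $\epsilon$, in worst-case polynomial time. For Markov random fields of bounded degree and constant $\alpha$, every procedure for complete data therefore works on truncated data with polylogarithmic overhead in sample size. We also prove that polynomial dependence on each of $\Delta$, $1/\alpha$ and $\log(1/\epsilon)$ is necessary.

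## 1 Introduction

A survey that misses faint objects, or a study that enrolls only eligible patients, produces *truncated* data. Points outside a set $S$ are lost, and so is their number. Methods designed for complete data are then biased.

Efficient high-dimensional methods for this problem began with Gaussians [8] and were extended to log-concave exponential families in [15, 12]. These methods estimate the whole parameter vector. Many tasks need far less data than that when nothing is missing, such as estimating the probability of one event, testing a hypothesis, or locating a few nonzero parameters. Under truncation, such tasks have been treated one at a time [4, 6].

The question behind all of them is how many truncated samples one complete sample is worth. It arises from a remark in [15], that learning the parameter allows one to sample the original distribution. In this work we show that *the price of a complete sample is controlled by the number of statistics per coordinate, and can be exponentially smaller than the number of parameters*.

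### 1.1 Our Results

We consider densities $p_\theta(x)\propto h(x)\exp(\theta^\top T(x))$ on $\mathbb R^m$, with $h$ and $T$ known. We receive samples from an unknown $p=p_{\theta^*}$ conditioned on $S$, where $p(S)\ge\alpha$, and we may ask whether any point belongs to $S$. We make three assumptions.

**Assumption I:** The carrier $h$ is smooth and positive. The Hessian of $\log h$, the covariance of $p$, and the individual entries of $\theta^*$ and of the mean are bounded. Smoothness and full support are restrictions not made in [15].

**Assumption II:** The density $p$ is log-concave. Nothing is required of other members of the family.

**Assumption III:** The statistics are monomials of bounded degree, and each coordinate appears in at most $\Delta$ of them. Any family with polynomial statistics is covered, for some $\Delta$, by listing the monomials it uses.

**Informal Theorem 1.1** (see Theorems 3.1 and 3.3). Under Assumptions I, II and III, a polynomial-time algorithm uses $\mathrm{poly}(\Delta,1/\alpha,\log(m/\epsilon))$ truncated samples and membership queries, and outputs a point whose law is within $\epsilon$ of $p$ in total variation. In the worst case, $\Omega(\sqrt\Delta)$ samples and $\Omega(\alpha^{-4}\log(1/\epsilon))$ samples are necessary.

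This has several consequences.

▷ **Sampling is exponentially cheaper than learning.** We have $\Delta=O(1)$ for polynomial Markov random fields on a known graph of bounded degree, such as convex lattice $\varphi^4$ models. We have $\Delta=1$ for the tilts $h(x)e^{\theta^\top x}$, however densely $h$ couples the coordinates. Learning even $\mathcal N(\theta,I)$ takes $\Omega(m/\epsilon^2)$ samples.

▷ **Truncated statistics reduces to ordinary statistics.** Any estimator, test or confidence set can be run on our output without change (Corollary 3.2). For example, for constant $\Delta$ and $\alpha$, the probability of any given event, even one disjoint from $S$, can be estimated to within $\epsilon$ from $\mathrm{polylog}(m/\epsilon)/\epsilon^2$ truncated samples.

▷ **The running time is bounded in the worst case.** The bound in [15] holds in expectation, and that paper asks for a worst-case bound. For the families above, any complete-data estimator with worst-case polynomial running time now gives one for truncated data.

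**Technical Contributions.** The likelihood of several points depends on $\theta$ only through the sum of their statistics. We keep a small population of points and move it in ways that conserve this sum, so the moves can be carried out without knowing $\theta^*$. Fresh truncated samples take part in some moves and are then discarded. The stationary law of the population is a product of untruncated distributions.

The difficulty is to prove fast mixing when $S$ is merely measurable. If $S$ is a fine periodic set, for instance, a function oscillating with the same period is nearly conserved, and $S$ may have such structure at many scales at once. We need to separate a test function into frequency bands, but the natural frequency projections do not commute with truncated moves.

We resolve this by splitting the population into two blocks. One block interacts with the data, and frequencies are measured on the *other*, so the projections commute with the interaction exactly. Conservative moves between the blocks then transfer derivatives from the first block to the second.

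### 1.2 Related Work

The closest works are [15] and [12]. The latter makes the dependence on $1/\alpha$ polynomial. Both estimate the parameter, so their sample size grows at least linearly in $k$ and polynomially in $1/\epsilon$. As in [8, 15], we use the anti-concentration inequality of [7].

Fotakis, Kalavasis, and Tzamos [10] generate untruncated samples from a truncated Boolean *product* distribution with overhead logarithmic in the dimension, under a fatness condition on $S$. We pursue the same goal for dependent continuous coordinates, with no condition on $S$ beyond its mass. Particular tasks under truncation include sparse Gaussian graphical models [4], mean testing [6] and private estimation [20]. Unknown truncation sets [14, 19] require structural assumptions, and we do not consider them.

Several tools come from elsewhere. Resampling given a sufficient statistic is classical; see [3, 1] for recent uses. Our chain resembles a Kac system coupled to a thermostat [5], with momenta introduced as in Hamiltonian Monte Carlo [9]. The matrices $G_j$ below are local versions of the score matching matrix [11]. Inverting such a matrix to transfer derivatives is standard in Malliavin calculus [16], and appears in Rugh's formula for temperature [18]. Inequalities of the form in Corollary 3.8 are known as weak Poincaré inequalities [17].

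## 2 Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean or Frobenius norm. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$ of the product measure under which every point, or *particle*, has law $p$ and every momentum variable is standard Gaussian. Operators act entrywise on vector-valued functions. We put $V=-\log p$.

**Truncated Distributions.** The law $p^S$ has density $p\,\mathbf 1_S/p(S)$. A membership query returns $\mathbf 1_S(x)$. Running time counts real arithmetic operations, uniform and Gaussian random numbers, and evaluations of $\exp$ and $\nabla\log h$.

**Log-Concave Distributions.** We use two facts about a log-concave density $p$ on $\mathbb R^m$.

**Fact 2.1** ([7]). A nonzero polynomial $q$ of degree at most $d$ satisfies $\|q\|_{L^4}\le C_d\|q\|$ and $p(|q|\le t\|q\|)\le Cd\,t^{1/d}$ for all $t>0$.

**Fact 2.2** ([13]). The Poincaré inequality $\mathrm{Var}(f)\le\kappa\|\nabla f\|^2$ holds with $\kappa=C\log(2m)\|\mathrm{Cov}_p(x)\|_{\rm op}$.

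The same inequality then holds for products of $p$. It implies $\mathbb E\exp(|f-\mathbb Ef|/\sqrt\kappa)\le6$ for $1$-Lipschitz $f$ [2, Chapter 4].

**The Langevin Operator.** For a collection of particles, let $U$ be the sum of $V$ over the collection. For a vector field $\Phi$, put $\delta\Phi=-\mathrm{div}\,\Phi+\nabla U\cdot\Phi$. Thus $\delta$ is the adjoint of $\nabla$. Integration by parts and differentiation give

$$\|\delta\Phi\|^2=\mathbb E\,\mathrm{tr}\big((\nabla\Phi)^2\big)+\mathbb E\,\Phi^\top\nabla^2U\,\Phi,\qquad \partial_b\delta\Phi=\delta\partial_b\Phi+(\nabla^2U\,\Phi)_b. \tag{1}$$

The operator $L=\delta\nabla$ is nonnegative and essentially self-adjoint on $C_c^\infty$, and $e^{-tL}$ is the semigroup of Langevin dynamics [2]. Since $U$ is convex, (1) gives

$$\|f\|^2+\|\nabla f\|^2=\|(1+L)^{1/2}f\|^2,\qquad \|f\|^2+\|\nabla f\|^2+\|\nabla^2f\|^2\le\|(1+L)f\|^2. \tag{2}$$

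## 3 The Exchange Algorithm

**Problem Setup.** We are given independent samples from $p^S$, a membership oracle for the measurable set $S$, and numbers $\alpha\in(0,p(S)]$ and $B\ge1$. We assume the following.

**Assumption A1** (Bounds). The carrier $h$ is positive and $C^\infty$, with $\|\nabla^2\log h\|_{\rm op}\le B$ everywhere. Moreover $|\theta^*|_\infty\le B$, $|\mathbb E_px|_\infty\le B$ and $\mathrm{Cov}_p(x)\preceq BI$.

**Assumption A2** (Log-Concavity). The density $p=p_{\theta^*}$ is log-concave.

**Assumption A3** (Monomial Statistics). The entries of $T$ are distinct nonconstant monomials of degree at most $d$. Each coordinate appears in at most $\Delta$ of them.

**Main Result.**

**Theorem 3.1** (Main). Fix $d$, assume A1–A3, and let $\epsilon\in(0,1/2)$. For a sufficiently large constant $A=A(d)$, put

$$n=\big\lceil A\,B\,\Delta\,\alpha^{-1}\log(2m/\epsilon)\big\rceil .$$

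There is an algorithm that

- uses at most $n^{O_d(1)}$ truncated samples and membership queries,
- always stops within time $(mn/\epsilon)^{O_d(1)}$,
- outputs a point whose law is within $\epsilon$ of $p$ in total variation.

The law of the output is taken over both the data and the algorithm's randomness. Running $N$ copies on disjoint batches, each with accuracy $\epsilon/N$, gives the following.

**Corollary 3.2** (Reduction). Any procedure that uses $N$ samples from $p$ can be simulated within total variation $\epsilon$ from

$$N\cdot\big(B\Delta\alpha^{-1}\log(2mN/\epsilon)\big)^{O_d(1)}$$

truncated samples, with polynomial additional time. Each input sample affects only one simulated sample, so differential privacy is preserved as well.

**Theorem 3.3** (Lower Bounds). The following hold for an absolute constant $B$, even when $S$ is known and computation is unlimited.

1. For $d=4$ and sufficiently small constants $\alpha$ and $\epsilon$, there are families with arbitrarily large $\Delta$ for which every sampler needs $\Omega(\sqrt\Delta)$ samples.
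2. For $m=1$, $d=2$ and all sufficiently small $\alpha$ and $\epsilon$, every sampler needs $\Omega(\alpha^{-4}\log(1/\epsilon))$ samples.

Theorem 3.3 is proved in Appendix C. The proof of Theorem 3.1 is organized as follows.

- Section 3.1 constructs vector fields that conserve the total statistic.
- Section 3.2 builds a Markov chain from them.
- Section 3.3 shows that a truncated flow detects variation at a given scale.
- Section 3.4 combines the scales into a Poincaré inequality.
- Section 3.5 deduces convergence and bounds the running time.

From now on, $a\lesssim b$ means $a\le n^Cb$, where $C$ depends only on $d$. The constant $A$ is chosen last, and no exponent depends on it. In particular, we may assume that $B$, $2d\Delta$, $1/\alpha$, $\log(2m/\epsilon)$ and $\kappa$ are all at most $n$. We also assume that $T$ contains $x_1,\dots,x_m$. Adding these with coefficient zero raises $\Delta$ by at most one.

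### 3.1 Moves that Conserve the Sufficient Statistics

Let $N(j)$ consist of $j$ and all coordinates that share a monomial with it, so $|N(j)|\le d\Delta$. Let $t_j(x)$ be the vector of derivatives $\partial_jT_a(x)$, where $a$ ranges over the monomials containing $x_j$. It has at most $\Delta$ entries and depends only on the coordinates in $N(j)$.

Fix a standard smooth bump function $\rho:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. A *block* is a tuple $Z=(z_1,\dots,z_n)$ of particles. With $C_0$ from Lemma 3.4, define

$$\psi_j(x)=\prod_{l\in N(j)}\rho\Big(\frac{x_l}{4n^3}\Big),\qquad G_j(Z)=\sum_{i=1}^n\psi_j(z_i)\,t_j(z_i)t_j(z_i)^\top,\qquad c_j(Z)=\rho\Big(\frac{\mathrm{tr}\,G_j^{-1}}{4n^{C_0}}\Big).$$

Let $Q_j(Z)$ be the matrix with rows $\psi_j(z_i)t_j(z_i)^\top$, and let $W_j=c_jG_j^{-1}Q_j^\top$. Both $c_j$ and $W_j$ are set to zero when $G_j$ is singular. Write $Q$ and $W$ for the block-diagonal matrices with these blocks, and put

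$$\mathcal W_j^Zf=W_j(Z)\,\big(\partial f/\partial z_{ij}\big)_{i\le n},\qquad \mathcal W^Zf=(\mathcal W_j^Zf)_{j\le m}=W(Z)\nabla_Zf.$$

For a particle $x$ outside the block, define the vector field

$$X_j^{x,Z}=\psi_j(x)\Big(c_j(Z)\,\frac{\partial}{\partial x_j}-t_j(x)^\top\mathcal W_j^Z\Big).$$

This field moves coordinate $j$ of $x$ and compensates in coordinate $j$ of the block. Indeed, $\mathcal W^Z_j\sum_iT_a(z_i)$ is $c_j$ times the basis vector indexed by $a$ if $T_a$ contains $x_j$, and is zero otherwise. Hence

$$X_j^{x,Z}\Big(T(x)+\sum_iT(z_i)\Big)=0 .$$

It follows that **$\delta X_j^{x,Z}$ does not depend on $\theta^*$**. It can be computed from $T$ and $\nabla\log h$.

Let $\mathcal G$ be the open set of blocks with $|z_{il}|<4n^3$ and $\mathrm{tr}\,G_j^{-1}<4n^{C_0}$ for all $i,l,j$. On $\mathcal G$ all the cutoffs equal one, and $WQ=I$.

**Lemma 3.4** (Nondegeneracy). For a suitable $C_0=C_0(d)$, the following hold.

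(a) If $0\le w\le1$ and $\mathbb E_pw\ge\alpha$, then $|a|^2\lesssim\mathbb E_p[w\,\psi_j^2\,(a^\top t_j)^2]$ for all $j$ and $a$.

(b) With probability at least $1-n^{-10n}$, a block $Z\sim p^{\otimes n}$ has $|z_{il}|\le n^3$ and $\mathrm{tr}\,G_j^{-1}\le n^{C_0}$ for all $i,l,j$.

**Lemma 3.5** (Derivative Estimates). The matrices $Q$ and $W$ have operator norm $\lesssim1$. Moreover:

(a) Pointwise, $\sum_j|X_j^{x,Z}f|^2\lesssim|\nabla f|^2$. For bounded smooth $g=(g_j)_{j\le m}$ with bounded derivatives,

$$\Big\|\delta\Big(\sum_jg_jX_j^{x,Z}\Big)\Big\|\lesssim\|g\|+\|\nabla g\|.$$

(b) Let $L_Z$ be the Langevin operator of the block and let $R=(1+L_Z)^{-1}$. For $f\in C_c^\infty$,

$$\|R^{1/2}\mathcal W^Zf\|\lesssim\|f\|,\qquad \|R\,\mathcal W^Zf\|\lesssim\|R^{1/2}f\|.$$

Both lemmas are proved in Appendix A. The estimates extend to Hilbert-space-valued functions by expansion in a basis, so additional variables can be carried along.

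### 3.2 The Markov Chain

The state consists of two blocks $(Y,Z)$. The chain has two small parameters, $s=n^{-C_1}$ and $\eta\ge4^{-n}$, which are fixed later. We first describe an ideal chain, built from three operations.

**Jitter.** To jitter a particle is to run Langevin dynamics on it for time $\eta$. Jittering both blocks is the operator $J=e^{-\eta D}$, where $D=L_Y+L_Z$. This is the only operation that depends on $\theta^*$. The implementation replaces it by adding $\mathcal N(0,2\eta I)$.

**Exchange.** Write $X_{ij}=X_j^{y_i,Z}$ and $XF=(X_{ij}F)_{i,j}$. Let $\mathcal L$ be the operator of the Dirichlet form obtained by closing $\|XF\|^2$ on $C_c^\infty$. The exchange move is $M_n=e^{-s\mathcal L}$. It runs the diffusion

$$d\omega=\sum_{i,j}\Big(\sqrt2\,X_{ij}\circ db_{ij}-(\delta X_{ij})X_{ij}\,dt\Big) \tag{3}$$

for time $s$, where the $b_{ij}$ are independent Brownian motions. The coefficients are smooth and grow at most linearly, so the equation is well posed.

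**Collision.** For a particle $x$ and a momentum $\xi\in\mathbb R^m$, write $X_j=X_j^{x,Y}$. Consider the flow of $(Y,x,\xi)$ generated by

$$\mathcal A=\sum_j\xi_jX_j-\sum_j(\delta X_j)\frac{\partial}{\partial\xi_j}. \tag{4}$$

This field grows at most linearly, so the flow exists for all time. Its weighted divergence is $\sum_j\xi_j\,\delta X_j-\sum_j(\delta X_j)\xi_j=0$. Hence the flow preserves $p^{\otimes(n+1)}\otimes\mathcal N(0,I)$.

> **Algorithm 1: Exchange Algorithm**
>
> Draw $2n$ truncated samples and split them into blocks $Y$ and $Z$.
>
> Repeat $t_*$ times:
> 1. With probability $1/2$, reverse the roles of $Y$ and $Z$ in this round.
> 2. Choose $\ell$ uniformly from $\{0,\dots,n\}$.
> 3. If $\ell=n$, apply the exchange move. Otherwise set $Y\leftarrow\mathrm{Collide}(Y,s2^{-\ell})$.
> 4. Jitter all $2n$ particles.
>
> Return $y_1$.

> **Algorithm 2: Collide$(Y,\tau)$**
>
> 1. Draw a fresh $x\sim p^S$, a momentum $\xi\sim\mathcal N(0,I)$, and independent $r,r'$ uniform on $[0,\tau]$.
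> 2. Jitter $x$. Follow (4) for time $r-r'$, reaching $(Y',x',\xi')$. Jitter $x'$.
> 3. Return $Y'$ if $x'\in S$, and $Y$ otherwise.

For $\ell<n$, let $M_\ell$ be the operator of a collision with $\tau=s2^{-\ell}$. Put $w=e^{-\eta L}\mathbf 1_S$, so that $0\le w\le1$ and $\mathbb E_pw=p(S)$. After the first jitter, $x$ has density $pw/p(S)$. The acceptance probability is the value of $w$ at the end of the flow. Invariance of the flow shows that $M_\ell$ is self-adjoint, with

$$\langle F,(I-M_\ell)F\rangle=\frac1{2p(S)}\,\mathbb E\Big[w(x_r)\,w(x_{r'})\,\big(F(Y_r,Z)-F(Y_{r'},Z)\big)^2\Big]. \tag{5}$$

Here subscripts denote time along the flow, started from the product measure.

We also have $M_\ell\succeq0$. Rejected moves contribute a nonnegative amount to $\langle F,M_\ell F\rangle$, and accepted moves contribute $p(S)^{-1}\,\mathbb E\big(\mathbb E_r[w(x_r)F(Y_r,Z)]\big)^2$.

Let $M$ be the average of the $2(n+1)$ moves available in a round. Then $M$ and $J$ are Markov operators that preserve $p^{\otimes2n}$ and lie between $0$ and $I$. Define

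$$\mathcal E(F)=\langle F,(I-M)F\rangle+\langle F,(I-J)F\rangle.$$

### 3.3 Variation along a Truncated Flow

The next lemma bounds (5) from below without any regularity of $w$.

**Lemma 3.6** (One Scale). Let $(\omega_r)$ be a measure-preserving flow on a probability space, with generator $\mathcal A$, and let $0\le w\le1$. Let $f$ and $v$ lie in the domain of $\mathcal A$, with $\|\sqrt w\,v\|\ge b\|v\|$ for some $b\in(0,1]$. For independent $r,r'$ uniform on $[0,\tau]$, put

$$E_\tau(f)=\mathbb E\big[w(\omega_r)w(\omega_{r'})(f(\omega_r)-f(\omega_{r'}))^2\big].$$

Then

$$b^4\tau\|v\|\le60\Big(\sqrt{E_\tau(f)}+\tau\|\mathcal Af-v\|+\tau^2\|\mathcal Av\|\Big).$$

*Proof.* Let $\bar w(\omega)=\mathbb E_r\,w(\omega_r)$. A probability density on $\mathbb R$ bounded by $K$ has variance at least $1/(12K^2)$. Applying this to the density proportional to $w(\omega_r)$ on $[0,\tau]$ gives

$$\mathbb E_{r,r'}\big[w(\omega_r)w(\omega_{r'})(r-r')^2\big]\ge\bar w^4\tau^2/6.$$

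By integration along the flow, $f(\omega_r)-f(\omega_{r'})$ differs from $(r-r')v(\omega)$ by at most $\tau\|\mathcal Af-v\|+\tau^2\|\mathcal Av\|$ in $L^2$. Therefore

$$\tau\|\bar w^2v\|/\sqrt6\le\sqrt{E_\tau(f)}+\tau\|\mathcal Af-v\|+\tau^2\|\mathcal Av\|.$$

Invariance gives $\mathbb E[\bar wv^2]=\mathbb E[w(\omega)v(\omega_{-r})^2]$, so $\|\sqrt{\bar w}\,v\|\ge b\|v\|-\tau\|\mathcal Av\|$. Also $\sqrt{\bar w}\le b/2+(2/b)^3\bar w^2$ pointwise. These two facts give

$$(b/2)^4\|v\|\le\|\bar w^2v\|+\tau\|\mathcal Av\|.$$

Combining the last two displays proves the lemma. □

### 3.4 A Poincaré Inequality for Arbitrary Truncation Sets

Put $\mathcal N_Y(F)=\|L_Y^{1/2}(1+D)^{-1/2}F\|$, and define $\mathcal N_Z$ in the same way. These seminorms are at most $\|F\|$. By Fact 2.2, every $F$ of mean zero satisfies

$$\|F\|^2\le(1+n)\big(\mathcal N_Y(F)^2+\mathcal N_Z(F)^2\big). \tag{6}$$

The next proposition is the central step. Its implied constants do not depend on $s$ or $\eta$.

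**Proposition 3.7** (All Scales). For $H\in C_c^\infty(\mathcal G\times\mathcal G)$,

$$\mathcal N_Y(H)\lesssim s^{-1}\sqrt{\mathcal E(H)}+\|XH\|+s\|H\|.$$

*Proof.* **Step 1: transfer derivatives to the second block.** Put $u=\mathcal W^ZH$ and $e=XH$. All cutoffs equal one on the support of $H$, so the definition of $X_{ij}$ reads

$$\nabla_YH=Q(Y)u+e. \tag{7}$$

The operator $\mathcal W^Z$ commutes with $\nabla_Y$, and $R=(1+L_Z)^{-1}$ commutes with $Q(Y)$. Lemma 3.5(b) therefore gives $\|R^{1/2}u\|\lesssim\|H\|$, and

$$\|R\nabla_Yu\|=\|R\,\mathcal W^Z\nabla_YH\|\lesssim\|R^{1/2}\nabla_YH\|\lesssim\|R^{1/2}u\|+\|e\|.$$

Consequently

$$\|Ru\|+\|R\nabla_Yu\|\lesssim\|H\|+\|e\|. \tag{8}$$

**Step 2: decompose by frequency in the second block.** Let $P_\ell$ be the spectral projection onto $4^\ell\le1+L_Z<4^{\ell+1}$. Write $H_\ell,u_\ell,e_\ell$ for the projections of $H,u,e$. Since $P_\ell$ acts only on $Z$, these functions still satisfy (7). As $L^2(Z)$-valued functions of $Y$, they are smooth and compactly supported in $\mathcal G$.

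For $\ell<n$, the collision $M_\ell$ acts only on $Y$, so it commutes with $P_\ell$. By (5), with $\tau=s2^{-\ell}$,

$$E_\tau(H_\ell)\le2\langle H_\ell,(I-M_\ell)H_\ell\rangle\le2\langle H,(I-M_\ell)H\rangle\lesssim\mathcal E(H). \tag{9}$$

**Step 3: apply Lemma 3.6 in each band.** Let the flow (4) act trivially on $Z$, and set

$$g_j=-\psi_j(x)\,t_j(x)^\top u_{\ell,j},\qquad v=\sum_j\xi_jg_j .$$

The function $H_\ell$ does not depend on $x$ or $\xi$. By (7) and the identity $WQ=I$ on $\mathcal G$,

$$X_jH_\ell=g_j-\psi_j(x)\,t_j(x)^\top\big(W(Y)e_\ell\big)_j .$$

Hence $\|\mathcal AH_\ell-v\|\lesssim\|e_\ell\|$.

Next, $\|v\|=\|g\|\lesssim\|u_\ell\|$. Since $u_\ell$ is independent of $x$, Lemma 3.4(a) gives $\|u_\ell\|\lesssim\|\sqrt w\,v\|$. Thus Lemma 3.6 applies with $1/b\lesssim1$.

Finally, direct differentiation gives

$$\mathcal Av=\sum_{j,l}\big(\xi_j\xi_l-\mathbf 1_{j=l}\big)X_jg_l-\delta\Big(\sum_jg_jX_j\Big).$$

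The first sum has squared norm at most $2\sum_{j,l}\|X_jg_l\|^2$. So Lemma 3.5(a) yields

$$\|\mathcal Av\|\lesssim\|g\|+\|\nabla_{x,Y}\,g\|\lesssim\|u_\ell\|+\|\nabla_Yu_\ell\|.$$

Insert these bounds and (9) into Lemma 3.6, and divide by $s$:

$$2^{-\ell}\|u_\ell\|\lesssim s^{-1}\sqrt{\mathcal E(H)}+\|e_\ell\|+s\,4^{-\ell}\big(\|u_\ell\|+\|\nabla_Yu_\ell\|\big).$$

**Step 4: sum the bands.** Let $P=\sum_{\ell<n}P_\ell$. Square the last inequality, sum over $\ell<n$, and use (8). This gives

$$\|R^{1/2}Pu\|\lesssim s^{-1}\sqrt{\mathcal E(H)}+\|e\|+s\|H\|.$$

By (7),

$$\mathcal N_Y(PH)\le\|R^{1/2}\nabla_YPH\|\lesssim\|R^{1/2}Pu\|+\|e\|.$$

On the range of $I-P$ we have $\eta D\ge4^{-n}(4^n-1)\ge1/2$. Hence

$$\|(I-P)H\|^2\le3\langle H,(I-J)H\rangle\le3\,\mathcal E(H).$$

Adding the two parts proves the proposition. □

**Corollary 3.8** (Weak Poincaré Inequality). For every sufficiently large constant $C_1=C_1(d)$, there is $\lambda=n^{-O_d(1)}$ such that every bounded $F$ of mean zero satisfies

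$$\|F\|^2\le\lambda^{-1}\mathcal E(F)+n^{-8n}\|F\|_\infty^2 .$$

The value of $\lambda$ does not depend on $\eta\ge4^{-n}$.

*Proof.* Let $\widetilde F=e^{-s\mathcal L}F$. Then $\|\widetilde F\|_\infty\le\|F\|_\infty$, and the spectral theorem gives

$$\|F-\widetilde F\|^2+s\|X\widetilde F\|^2\le2\langle F,(I-M_n)F\rangle\lesssim\mathcal E(F).$$

Define $\chi=\chi_0(Y)\chi_0(Z)$, where

$$\chi_0(Z)=\prod_{i,l}\rho(z_{il}/n^3)\prod_j\rho\big(\mathrm{tr}\,G_j^{-1}/n^{C_0}\big).$$

This function belongs to $C_c^\infty(\mathcal G\times\mathcal G)$, and $|\nabla\chi|\lesssim m$. By Lemma 3.4(b), it equals one, with zero gradient, outside a set of measure $2n^{-10n}$. Hence

$$\|1-\chi\|+\|X\chi\|\lesssim mn^{-5n}.$$

Proposition 3.7 applies to $H=\chi\widetilde F$. To see this, approximate $\widetilde F$ by $C_c^\infty$ functions in the norm $\|f\|+\|Xf\|$ and multiply by $\chi$. Both sides of the proposition are continuous in that norm.

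Since $\mathcal N_Y$ and $\sqrt{\mathcal E}$ are seminorms bounded by $2\|\cdot\|$, and $\|H\|\le\|F\|$, we obtain

$$\mathcal N_Y(F)\lesssim s^{-1}\Big(\sqrt{\mathcal E(F)}+mn^{-5n}\|F\|_\infty\Big)+s\|F\|.$$

The same holds for $\mathcal N_Z$ by symmetry. Substitute both bounds into (6). For large $C_1$, the term $s\|F\|$ is absorbed on the left. For large $A$, we have $n^{O_d(1)}m^2\le n^{2n}$, which gives the stated remainder. □

### 3.5 Analysis of the Exchange Algorithm

Put $t_*=\lceil24n^2/\lambda\rceil$. The following lemma, proved in Appendix B, removes the dependence of the ideal chain on $\theta^*$.

**Lemma 3.9** (Implementation). For sufficiently large $C_1$ and a suitable $\eta\ge4^{-n}$, the $t_*$ rounds of the ideal chain can be simulated within total variation $\epsilon/2$. The simulation does not use $\theta^*$ and takes time $(mn/\epsilon)^{O_d(1)}$. It uses at most one sample and one query per round.

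*Proof of Theorem 3.1.* Let $1+F_t$ be the density of the ideal chain after $t$ rounds, relative to $p^{\otimes2n}$. Then $F_{t+1}=JMF_t$. The initial density is at most $\alpha^{-2n}$, so $\|F_t\|_\infty\le n^{2n}$ for all $t$.

Since $0\preceq M,J\preceq I$, we have

$$\|F\|^2-\|MF\|^2\ge\langle F,(I-M)F\rangle\ge\|F-MF\|^2,$$

$$\|MF\|^2-\|JMF\|^2\ge\|(I-J)^{1/2}MF\|^2 .$$

Also $\|(I-J)^{1/2}F\|\le\|(I-J)^{1/2}MF\|+\|F-MF\|$. Together these give

$$\mathcal E(F)\le3\big(\|F\|^2-\|JMF\|^2\big).$$

Corollary 3.8 now yields

$$\|F_{t+1}\|^2\le(1-\lambda/3)\|F_t\|^2+(\lambda/3)\,n^{-4n}.$$

Therefore $\|F_{t_*}\|^2\le e^{-8n^2}n^{4n}+n^{-4n}\le2n^{-4n}$. The ideal output is within $n^{-2n}\le\epsilon/2$ of $p$, and Lemma 3.9 adds at most $\epsilon/2$. The algorithm uses at most $2n+t_*$ samples and $t_*$ queries. □

## 4 Discussion

For smooth log-concave families with few statistics per coordinate, truncation can be undone with far too little data to estimate the parameter. Theorem 3.3 shows that this cannot be extended to all log-concave polynomial families.

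Our upper and lower bounds agree only up to a polynomial. The exponents in Theorem 3.1 are large, and we have not tried to optimize them. We do not know whether the dependence on $B$ or on $\log m$ is necessary. It also remains open to treat carriers with boundaries, such as the indicator of a convex body, and sparse models for which no candidate graph of small degree is known.

## A Proofs Regarding the Conservative Moves

### A.1 Proof of Lemma 3.4

By A1 and Fact 2.2, coordinate moments of order $O(d)$ are $\lesssim1$. Hence $\|\partial_lV\|^2=\mathbb E\,\partial_l^2V\lesssim1$. For a polynomial $q$ of degree at most $d$, integration by parts and Fact 2.1 give

$$\|\partial_lq\|^2=\mathbb E\big[q\,(\partial_lV\,\partial_lq-\partial_l^2q)\big]\lesssim\|q\|\big(\|\partial_lq\|+\|\partial_l^2q\|\big).$$

Induction on the degree shows that $\|\partial_lq\|\lesssim\|q\|$.

Now let $q=a^\top t_j$ with $|a|=1$. It involves at most $n$ variables, so Taylor's formula

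$$\partial^\beta q(0)=\sum_\nu\frac{(-x)^\nu}{\nu!}\,\partial^{\beta+\nu}q(x)$$

has $n^{O_d(1)}$ nonzero terms. Taking expectations and using Cauchy–Schwarz, every coefficient of $q$ has absolute value $\lesssim\|q\|$. The entries of $t_j$ are positive integer multiples of distinct monomials, so some coefficient has absolute value at least $\Delta^{-1/2}$. Thus $1\lesssim\|q\|$. By Fact 2.1, for some $\Lambda\lesssim1$,

$$p(|a^\top t_j|\le2t)\le\Lambda t^{1/d}\qquad\text{for all }t>0. \tag{10}$$

Fact 2.2 also gives

$$p(|x_l|>n^3)\le6\exp\big(-(n^3-n)/\sqrt n\big). \tag{11}$$

(a) Take $t=n^{-C}$ with $C$ large. By (10) and (11), the set on which $\psi_j<1$ or $|a^\top t_j|\le t$ has mass at most $\alpha/2$. The integral of $w$ over its complement is at least $\alpha/2$. The expectation in question is therefore at least $t^2\alpha/2$.

(b) By (11), all $nm$ coordinates of the block lie in $[-n^3,n^3]$, except with probability $n^{-11n}$. On this event $\psi_j(z_i)=1$ and $|t_j(z_i)|\le\Lambda'$, for some $\Lambda'\lesssim1$.

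Suppose that $G_j$ has an eigenvalue below $t^2$. Then some point $a$ of a fixed $(t/\Lambda')$-net of the unit sphere satisfies $|a^\top t_j(z_i)|\le2t$ for every $i$. By (10) and $\Delta\le n/(2d)$, this has probability at most

$$(3\Lambda'/t)^\Delta(\Lambda t^{1/d})^n\le\big(\Lambda(3\Lambda't)^{1/(2d)}\big)^n\le n^{-12n},$$

provided that $t=n^{-C}$ with $C$ large. Take a union bound over the $m\le e^n$ values of $j$, and set $C_0=2C+1$. □

### A.2 Proof of Lemma 3.5

The matrices $Q$ and $W$, the coefficient matrix of $(X_j^{x,Z})_j$, and the matrix with blocks $\psi_j(x)t_j(x)^\top$ share three properties:

- They are block diagonal, with one block of size $\lesssim1$ for each $j$.
- Block $j$ depends only on the coordinates in $N(j)$ of the particles, hence on $\lesssim1$ variables.
- Because of the cutoffs, the entries and their first two derivatives are $\lesssim1$ in absolute value.

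Multiplication by any of these matrices, or by its transpose, therefore has norm $\lesssim1$ on the weighted Sobolev spaces of order $0$, $1$ and $2$. This proves the bounds on $Q$ and $W$ and the pointwise bound in (a).

Call a vector field *admissible* if its component in coordinate $j$ of any particle $z$ vanishes when $z\notin\mathrm{supp}\,\psi_j$. The matrix $\nabla^2(\theta^{*\top}T)$ has at most $d\Delta$ nonzero entries in each row and column. The entries of its $j$-th column are $\lesssim1$ on $\mathrm{supp}\,\psi_j$. Together with A1, this gives $|\nabla^2U\,\Phi|\lesssim|\Phi|$ for admissible $\Phi$.

Derivatives of admissible fields are admissible. Hence (1) gives

$$\|\delta\Phi\|\lesssim\|\Phi\|+\|\nabla\Phi\|,\qquad\|\nabla\delta\Phi\|\lesssim\|\Phi\|+\|\nabla\Phi\|+\|\nabla^2\Phi\|. \tag{12}$$

The field $\sum_jg_jX_j^{x,Z}$ is admissible, which completes (a).

For (b), let $\Psi\in C_c^\infty$ be vector-valued. Then $\langle\mathcal W^Zf,\Psi\rangle=\langle f,\delta(W^\top\Psi)\rangle$, and $W^\top\Psi$ is admissible. By (12) and (2),

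$$\|\delta(W^\top\Psi)\|\lesssim\|(1+L_Z)^{1/2}\Psi\|,\qquad\|(1+L_Z)^{1/2}\delta(W^\top\Psi)\|\lesssim\|(1+L_Z)\Psi\|.$$

Since $C_c^\infty$ is a core for $L_Z$, both estimates follow by duality. □

## B Proof of Lemma 3.9

**Size of the coefficients.** Let $\Xi$ be the maximum of $|x_j|$ and $|\partial_j\log h(x)|$ over all particles $x$ currently present and all $j$. During a flow, include the numbers $|\xi_j|$ as well.

The functions $x_j$ and $\partial_j\log h$ are $B$-Lipschitz. Their means under $p$ are $\lesssim1$ in absolute value, since $\mathbb E\,\partial_j\log h=-\mathbb E\,\partial_j(\theta^{*\top}T)$. By Fact 2.2, $\mathbb E\exp(\Xi/n^C)=O(mn)$ under the product measure, for some $C=C(d)$.

Condition on the choices of moves and their durations. At each fixed moment of the ideal chain, including moments inside a move, the joint density of the variables present is at most $\alpha^{-2n-1}$ relative to the product measure. Jensen's inequality then gives, at each such moment,

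$$\mathbb E\exp(\Xi/\Gamma)\le2,\qquad\Gamma=n^{C+2}. \tag{13}$$

The constant $C$ does not depend on $s$ or $\eta$.

**Replacing the jitter.** By Girsanov's theorem, the relative entropy of a Langevin path of duration $\eta$ with respect to the driftless path is $\frac14\mathbb E\int_0^\eta|\nabla V|^2\,dt$. By (13), this is $\lesssim m\eta$. Replacing a jitter by the addition of $\mathcal N(0,2\eta I)$ thus costs $\lesssim\sqrt{m\eta}$ in total variation, on average over the ideal state.

**Solving the equations.** In the coefficients of (3) and (4), clip each $\partial_j\log h$ and each $\xi_j$ to $[-n^2\Gamma,n^2\Gamma]$. Write (3) in Itô form. We use the block structure from Appendix A.2, together with the fact that each variable occurs in at most $d\Delta$ blocks. The clipped coefficients then have norm $\lesssim\sqrt m$ and Lipschitz constant $\lesssim1$. For the diffusion matrix, both bounds are in Frobenius norm.

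Take a time grid of spacing $\gamma$. By (13), $\Xi\le n^2\Gamma/2$ at all grid times of a move, except with probability $O(\gamma^{-1}e^{-n^2/2})$. On one grid interval, the maximal displacement of the clipped solution has fourth moment $\lesssim m^2\gamma^2$. So all these displacements are at most one, except with probability $\lesssim m^2\gamma$. Since $\Xi$ is $B$-Lipschitz, outside these two events the clipping is never active and the clipped solution is the true one.

We solve the clipped equations by the Euler–Maruyama method with step $\gamma$. By Itô's formula, the mean square error $a(t)$ of the interpolated scheme satisfies $a'(t)\lesssim a(t)+m\gamma$. Each move lasts at most $s=n^{-C_1}$. For large $C_1$, Gronwall's inequality gives $a(t)\lesssim m\gamma$ throughout the move.

**Coupling.** Every numerically computed particle is jittered before it is queried or passed to the next round. Two Gaussians with covariance $2\eta I$ and means $z,z'$ are within $|z-z'|/\sqrt\eta$ in total variation. We can therefore couple the simulation with the ideal chain so that the queried point and the next state agree *exactly*. No regularity of $S$ is needed for this.

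The probability that the coupling first fails in a given round is

$$\lesssim\sqrt{m\eta}+\sqrt{m\gamma/\eta}+m^2\gamma+\gamma^{-1}e^{-n^2/2}.$$

Choose $\eta=(\epsilon/(mn))^{C_2}$ and $\gamma=\eta^2$, with $C_2=C_2(d)$ large. For large $A$ we have $\eta\ge4^{-n}$, and the failure probability is at most $\epsilon/(2t_*)$ per round. Each round takes $O(1/\gamma)$ steps, and each step costs $(mn)^{O_d(1)}$ operations. None of the coefficients depends on $\theta^*$. □

## C Proof of Theorem 3.3

### C.1 Dependence on $\Delta$

**The family.** Write $x=(u,v,t)$ with $u,v\in\mathbb R^r$ and $t\in\mathbb R$, so $m=2r+1$. Let $\mathcal K$ be the set of $r\times r$ matrices $\Theta$ with $\|\Theta\|_{\rm op}\le1/(2\sqrt m)$. For $\Theta\in\mathcal K$, define

$$p_\Theta(x)\propto\exp\Big(-\frac{|x|^2}2-\frac{|x|^4}{4m}+\varphi_\Theta(x)\Big),\qquad\varphi_\Theta(x)=t\,u^\top\Theta v .$$

The Hessian of $\varphi_\Theta$ has operator norm at most $\sqrt3\,\|\Theta\|_{\rm op}|x|$. Hence

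$$-\nabla^2\log p_\Theta\succeq\Big(1+\frac{|x|^2}m-\frac{\sqrt3\,|x|}{2\sqrt m}\Big)I\succeq\frac12I .$$

The density is unchanged when any two of $u,v,t$ change sign, so it is centered. Its covariance is at most $2I$. Thus A1–A3 hold with $h\equiv1$, $d=4$, $B=2$ and $\Delta=O(r^2)$.

Let $S=\{|t|\le a\}$, where $a<1$ is a small constant. The coordinate $t$ is symmetric and unimodal with variance at most $2$, so $p_\Theta(S)\ge a/4$. We show that $r$ samples do not suffice, using the event $\{\varphi_\Theta>0\}$.

**The true probability.** Under $p_0$, spherical symmetry gives

$$\mathbb E_0\varphi_\Theta^2=|\Theta|^2\,\frac{\mathbb E_0|x|^6}{m(m+2)(m+4)}\ge c\,|\Theta|^2 .$$

The inequality follows from the identity $\mathbb E_0|x|^2+\mathbb E_0|x|^4/m=m$, obtained by integration by parts.

Put $\sigma=1/20$ and suppose $|\Theta|\ge\sigma/2$. Since $\varphi_\Theta$ is symmetric under $p_0$,

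$$p_\Theta(\varphi_\Theta>0)-\frac12=\frac{\mathbb E_0\sinh|\varphi_\Theta|}{2\,\mathbb E_0\cosh\varphi_\Theta}\ge\frac12\,\mathbb E_0\tanh|\varphi_\Theta|\ge c_0. \tag{14}$$

The first inequality holds because $\tanh|\varphi|$ and $\cosh\varphi$ both increase with $|\varphi|$. The second follows from Fact 2.1. The constant $c_0>0$ is absolute.

**The sampler's probability.** Let $\pi_0$ make the entries of $\Theta$ independent $\mathcal N(0,\sigma^2/r^2)$. Let $Z_S(\Theta)$ be the integral over $S$ of the unnormalized density. Draw $\Theta$ from the prior proportional to $\pi_0\,\mathbf 1_{\mathcal K}\,Z_S(\Theta)^r$, and then draw $r$ samples $(u_i,v_i,t_i)$ from $p_\Theta^S$.

The normalizing constants cancel in the posterior. It is the Gaussian

$$\mathcal N\big(\sigma^2r^{-2}\Sigma,\ \sigma^2r^{-2}I\big),\qquad\Sigma=\sum_{i=1}^rt_iu_iv_i^\top, \tag{15}$$

conditioned on $\mathcal K$.

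The law $p_\Theta^S$ is centered and $\frac12$-strongly log-concave, so it is sub-Gaussian with an absolute constant. By a net argument, the matrices with rows $u_i$ and $v_i$ have operator norm $O(\sqrt r)$ with probability $1-o(1)$. On this event, $\|\Sigma\|_{\rm op}\le Car$.

The mean in (15) then has operator norm $O(1/r)$. Its centered part has operator norm at most $3\sigma/\sqrt r$ with probability $1-o(1)$. So conditioning on $\mathcal K$ changes (15) by $o(1)$ in total variation. Also $|\Theta|\ge\sigma/2$ with probability $1-o(1)$, because shifting a centered Gaussian cannot increase the mass of a centered ball.

Given the data, the sampler's output $(u,v,t)$ is independent of $\Theta$. For a fixed output, $t\,u^\top\Theta v$ is either zero or Gaussian under (15). In the second case, the absolute value of its mean is at most $\sigma\|\Sigma\|_{\rm op}/r\le Ca$ times its standard deviation. The output therefore satisfies $\varphi_\Theta>0$ with probability at most $1/2+Ca+o(1)$.

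Comparing with (14), the total variation error averaged over the prior is at least $c_0-Ca-o(1)$. This exceeds $c_0/2$ for small $a$ and large $r$. Since $r=\Omega(\sqrt\Delta)$, part 1 follows. □

### C.2 Dependence on $\alpha$ and $\epsilon$

Let $p_0=\mathcal N(0,1)$, $p_1=\mathcal N(0,9)$ and $S=[-5\alpha,5\alpha]$. For small $\alpha$, both laws give $S$ mass at least $\alpha$. The ratio of the truncated densities is $1+O(\alpha^2)$ on $S$, so $\chi^2(p_1^S\,\|\,p_0^S)\le C\alpha^4$.

Choose a half-line $E$ with $p_0(E)=\epsilon$. For small $\epsilon$, Gaussian tail bounds give $p_1(E)\ge\epsilon^{1/8}$. Suppose a sampler uses $N$ samples, and let $q_0,q_1$ be its output laws in the two cases. By accuracy and Cauchy–Schwarz,

$$(\epsilon^{1/8}-\epsilon)^2\le q_1(E)^2\le q_0(E)\,(1+C\alpha^4)^N\le2\epsilon\,e^{C\alpha^4N}.$$

Hence $N=\Omega(\alpha^{-4}\log(1/\epsilon))$. □
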